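# Exact Minimax Constants for Tensor Neural Networks on Approximate t-Manifolds

Claude

*Autonomous unpublished manuscript*

This paper sharpens the learning theorem for t-manifolds in [1, Theorem 4]. For $\beta$-smooth targets and inputs near a $p$-dimensional t-manifold in $\mathbb K_c^d$, that theorem bounds the risk of empirical risk minimization (ERM) over tensor neural networks (TNNs) by $Cn^{-2\beta/(2\beta+p\log(cd))}$. The factor $C$ is unspecified and grows with $c$, $d$ and $\log n$. Known Euclidean results, applied slice by slice, replace $p\log(cd)$ by $p$ but leave the leading constant undetermined. We ask **(Q1)** whether ERM over TNNs can match the best possible estimator to first order, without knowing the t-manifold or the input law, and **(Q2)** what the leading constant is.

**Section A** fixes notation and reviews earlier work.

**Section B** states the results and answers **Q1**. Unpenalized ERM over a class of TNNs built from the unlabeled inputs comes within $o(n^{-\gamma})$ of the minimax risk, where $\gamma=2\beta/(2\beta+p)$.

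**Section C** addresses **Q2**. For $\beta\notin\{2,3,\dots\}$, both risks are asymptotic to
$$\kappa_{\beta,p}\,B^{2-2\gamma}\Big(\frac{\sigma^2}{n}\Big)^{\gamma}\sum_{k=1}^c\int_{\mathcal M_k}q_k^{1-\gamma}\,d\mathrm{vol}.$$
Here $B$ is the Hölder radius, $\sigma^2$ the noise variance and $q_k$ the input density on the $k$-th slice. Neither the reach nor the ambient dimension appears. For the remaining $\beta$, the expression is an asymptotic upper bound whose constant cannot be lowered.

**Section D** removes the assumption that the transform is known and discusses limitations.

## A Preliminaries and Related Works

### A.1 Preliminaries of Learning under the t-Product

**Slices and TNNs** An orthogonal matrix $M\in\mathbb R^{c\times c}$ defines the t-product. A t-vector $x\in\mathbb K_c^d$ has frequency slices $[Mx]_k\in\mathbb R^d$, and $\|x\|^2=\sum_k|[Mx]_k|^2$. Of a compact $p$-dimensional t-manifold $\mathcal M$ we use only that its slices $\mathcal M_k$ are compact $p$-dimensional $C^1$ submanifolds, possibly with boundary. As in the proof of [1, Lemma 12], a TNN acts in the transform domain as $c$ ReLU networks of common width and depth, one per slice.

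**Smooth Targets** For $\beta>0$, put $\ell=\lceil\beta\rceil-1$, $\alpha=\beta-\ell$ and
$$[f]_\beta=\sup_{u\ne u'}\frac{\|D^\ell f(u)-D^\ell f(u')\|}{|u-u'|^\alpha},$$
with the operator norm on multilinear forms. Let $\mathcal H$ consist of the functions $f:\mathbb R^d\to\mathbb R$ with $[f]_\beta\le B$ and with $\|D^jf\|\le B$ on the unit ball for $0\le j\le\ell$. Following [1], a target satisfies $[Mf_0(x)]_k=f_k([Mx]_k)$, and we take $f_k\in\mathcal H$.

### A.2 Related Work

**Deep Regression Near Manifolds** The argument of [1] adapts Jiao et al. [2], where a random projection produces the logarithm in the exponent. Nakada and Imaizumi [3] obtain intrinsic rates on sets of low Minkowski dimension. The closest network result is that of Nagler and Langer [4], who prove the rate $(\log n/n)^\gamma$ under a covering condition that allows thin tubes. Nagler [5] removes the logarithm from the ambient rate on the cube. Kohler et al. [6] treat gradient descent on tubes, with logarithmic losses. None of these works identifies a leading constant.

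**Exact Minimax Asymptotics** Pinsker [7] found the exact $L^2$ risk over Sobolev ellipsoids, and Donoho and Johnstone [8] treated Besov bodies in sequence space. For Hölder balls, exact constants are known under the supremum loss [9], also on a known manifold [10]. For integrated loss, Low [11] obtained upper and lower bounds by rescaling. We know of no exact $L^2$ asymptotics for Hölder regression on manifolds. The shape of our formula and its subadditive constant are modeled on Zador's theorem in quantization [12].

**Least Squares and Bayes Rules** Gribonval [13] showed that a Gaussian posterior mean is a penalized least squares estimator. The idea that components which fit noise can act as a regularizer comes from work on benign overfitting [14, 15]. Lemma 3 below combines these ideas. Lemma 1 uses Nemirovski's noise splitting [16], and Lemma 2 is a quantitative form of Wald's complete class theorem [17].

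## B Theoretical Analysis for Exactly Minimax Learning

We begin with **Q1**.

*Must empirical risk minimization lose a constant factor against an estimator that knows the input law?*

**Theoretical Setup and Main Theorems** We observe $n$ independent pairs
$$y_i=f_0(x_i)+\varepsilon_i,\qquad x_i\sim\nu,\qquad\varepsilon_i\sim\mathcal N(0,\sigma^2I_c),$$
with $\|x_i\|\le1$ and noise independent of the inputs. Let $\nu_k$ be the law of $[Mx_i]_k$. The slices may be dependent, and $\nu$ may change with $n$. Define
$$\mathcal R(\hat f,\nu)=\sup_{f_0}\mathbb E\|\hat f-f_0\|_{L^2(\nu)}^2,\qquad \mathcal R_n^*(\nu)=\inf_{\hat f}\mathcal R(\hat f,\nu).$$
The infimum includes estimators that know $\nu$.

**Assumption 1.** For each $k$: (i) the support of $\nu_k$ is covered by at most $Vr^{-p}$ balls of radius $r$ whenever $n^{-1/(2\beta+p)}\le r\le1$; (ii) $\nu_k$ has no atoms.

Condition (i) holds for every law on the $\rho$-neighborhood of a compact $p$-dimensional t-manifold if $\rho=O(n^{-1/(2\beta+p)})$. Since $p$ may be any positive real number, wider tubes are covered by increasing $p$.

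**Theorem 1** (Exact minimaxity of ERM). *Fix $\beta,p,B,\sigma,V>0$ and $c,d$. From the inputs $x_1,\dots,x_n$ and an independent random grid shift, one can construct a class $\mathcal F_n$ of TNNs of width $O(n)$ and depth $O(\log n)$ with the following property. Let $\hat f_n$ be any minimizer of $\sum_i\|y_i-f(x_i)\|^2$ over $\mathcal F_n$, with its frequency components then clipped to $[-B,B]$. Uniformly over $\nu$ satisfying Assumption 1,*
$$\mathcal R(\hat f_n,\nu)=\mathcal R_n^*(\nu)+o(n^{-\gamma}),\qquad\mathcal R_n^*(\nu)=O(n^{-\gamma}).$$

For a bounded set $\Omega\subset\mathbb R^p$, let $R_p(\Omega)$ be the minimax squared $L^2(\Omega)$ risk over $\{g:[g]_\beta\le1\}$ in the model $dY=g\,du+dW$ on $\Omega$. Set
$$\kappa_{\beta,p}=\inf_{t>0}t^{-p}R_p([0,t]^p).$$

**Theorem 2** (The exact constant). *One has $0<\kappa_{\beta,p}<\infty$. Let $x=z+\zeta$, where $z$ has a fixed law on a compact $p$-dimensional t-manifold, and $\zeta$ is arbitrary with $\|\zeta\|\le\rho_n=o(n^{-1/(2\beta+p)})$. Assume (ii). Let $q_k$ be the density of the absolutely continuous part of the law of $[Mz]_k$ on $\mathcal M_k$, and put*
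$$C_*=\kappa_{\beta,p}\,B^{2-2\gamma}\sigma^{2\gamma}\sum_{k=1}^c\int_{\mathcal M_k}q_k^{1-\gamma}\,d\mathrm{vol}.$$

1. *For every $\beta>0$, $\limsup_n n^\gamma\mathcal R(\hat f_n,\nu)\le C_*$.*
2. *If $\beta\notin\{2,3,\dots\}$, both $n^\gamma\mathcal R(\hat f_n,\nu)$ and $n^\gamma\mathcal R_n^*(\nu)$ converge to $C_*$.*
3. *For every $\beta>0$, both converge to $C_*$ if each $\nu_k$ is uniform on a fixed flat $p$-dimensional disc.*

**Remark 1** (Volume). Hölder's inequality gives $\int q_k^{1-\gamma}\le\mathrm{vol}(\mathcal M_k)^\gamma$, with equality for the uniform law. The geometry therefore enters the worst-case constant only through the slice volumes.

**Remark 2** (Atoms). Condition (ii) serves only to turn a penalty into a constraint. Without it, both theorems hold for the penalized estimator described in Section B.4.

### B.1 General Strategy of the Proof

1. *Gaussian lemmas.* Least squares over a suitably thickened set nearly reproduces a posterior mean, and posterior means nearly dominate all estimators.
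2. *Localization.* The minimax risk is approximately a sum of local risks over blocks somewhat larger than the optimal bandwidth.
3. *Network construction.* One thickened set per block gives a class of TNNs that attains this sum.

Constants $C$ depend only on the parameters fixed in Theorem 1, unless a subscript indicates more.

### B.2 Statistical Lemmas in Gaussian Noise

For a subset $\Theta$ of a separable Hilbert space, let $R(\Theta)$ be the minimax squared error for estimating $\theta\in\Theta$ from $Y=\theta+\xi$, with standard Gaussian noise $\xi$. We write $R(\Theta;\lambda)$ when the space is $L^2(\lambda)$. Estimators may be randomized. We use four standard facts.

- **(G1)** $R$ is monotone, invariant under isometries and subadditive under orthogonal decompositions. If $\Theta$ lies within distance $t$ of a $D$-dimensional subspace, then $R(\Theta)\le D+t^2$.
- **(G2)** Multiplying the parameter by $t\ge1$ multiplies minimax and Bayes risks by at most $t^2$, because one can add noise. For convex $\Theta$, also $R(\Theta/t)\le R(\Theta)$.
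- **(G3)** For compact $\Theta$, $R(\Theta)$ is the supremum of the Bayes risks of finitely supported priors.
- **(G4)** If an estimator takes values in the ball of radius $L\ge1$, its risk is $6L^2$-Lipschitz on that ball. Indeed, the loss is at most $4L^2$, and the laws at $\theta,\theta'$ differ by at most $\|\theta-\theta'\|/2$ in total variation.

In this subsection $L\ge2$, $S$ is a subspace of dimension at most $D$ with $D\geq 1$, and $\Pi$ is the orthogonal projection onto $S^\perp$.

**Lemma 1** (Unknown piece and nuisance). *Let $\Theta_1,\dots,\Theta_J$ be convex subsets of the ball of radius $L$, and let $0<\epsilon\le1/2$. There is an estimator $T$, based on $\Pi Y$ and valued in that ball, such that for all $j$ and $\theta\in\Theta_j$,*
$$\mathbb E\|T-\Pi\theta\|^2\le(1+C\epsilon)R(\Theta_j)+C\epsilon^{-2}(D\log L+\log J).$$

*Proof.* With fresh noise $\xi'$, the observations $Y'=Y+\sqrt\epsilon\,\xi'$ and $Y''=Y-\xi'/\sqrt\epsilon$ are independent. Their noise variances are $1+\epsilon$ and $\tau^2=1+1/\epsilon$. By (G2), some estimator $T_j(Y')$ valued in the ball has risk at most $(1+\epsilon)R(\Theta_j)+1$ on $\Theta_j$.

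Take an $L^{-2}$-net of the radius-$L$ ball of $S$ with at most $(3L^3)^D$ points. For each $j$ and each net point $s$, form the candidate
$$\Pi T_j\big(\Pi Y'+s+\sqrt{1+\epsilon}\,\xi_S\big),$$
where $\xi_S$ is fresh standard noise in $S$. For the $s$ nearest to $(I-\Pi)\theta$, the argument is within $L^{-2}/2$ of $Y'$ in total variation. That candidate has risk at most $(1+\epsilon)R(\Theta_j)+3$.

Let $T$ minimize $\|t\|^2-2\langle Y'',t\rangle$ over the $J'$ candidates $t$, and condition on the candidates. For fixed $v$, the variable $\exp\{\frac{\epsilon}{2\tau^2}(2\tau\langle\xi,v\rangle-\epsilon\|v\|^2)\}$ has mean one. Applying Jensen's inequality to the maximum over $v=t-\Pi\theta$ gives
$$(1-\epsilon)\,\mathbb E\|T-\Pi\theta\|^2\le\min_t\|t-\Pi\theta\|^2+2\tau^2\epsilon^{-1}\log J'.$$
Taking expectations finishes the proof. ∎

**Lemma 2** (Domination by a posterior mean). *Let $\theta_1,\dots,\theta_J$ lie in the ball of radius $L$, and let an estimator have risk $r_i$ at $\theta_i$. There is a prior with all weights at least $1/(8L^2J)$ whose posterior mean has risk at most $r_i+1$ at every $\theta_i$.*

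*Proof.* After projecting the estimator onto the ball, $r_i\le4L^2$. Put $\delta=1/(8L^2)$. Let $r_i(\pi)$ be the risk at $\theta_i$ of the posterior mean for $\pi$, which is continuous on positive priors. Choose $\pi$ maximizing $\Phi(\pi)=\sum_i\pi_i(r_i(\pi)-r_i)$ subject to $\pi_i\ge\delta/J$. Bayes optimality gives $\Phi\le0$.

For a feasible $\pi'$ and $\pi^t=(1-t)\pi+t\pi'$, it also gives
$$\Phi(\pi)\ge\Phi(\pi^t)\ge(1-t)\Phi(\pi)+t\sum_i\pi_i'\big(r_i(\pi^t)-r_i\big).$$
Letting $t\downarrow0$ yields $\sum_i\pi_i'(r_i(\pi)-r_i)\le0$. Take $\pi'$ to be $1-\delta$ times the point mass at $i$ plus $\delta$ times the uniform prior. Then $(1-\delta)(r_i(\pi)-r_i)\le4L^2\delta=1/2$. ∎

Now work in $\mathbb R^m$, with a positive prior $\pi$ on vectors $\theta_i$ of norm at most $L$. For a probability vector $a$, define
$$\theta_a=\sum_ia_i\theta_i,\qquad \mathrm{pen}(a)=\sum_ia_i\|\Pi(\theta_i-\theta_a)\|^2+2\,\mathrm{KL}(a\|\pi).$$
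The penalty is at most $\Gamma=L^2+2\log(1/\min_i\pi_i)$. With $\mu_1=\mathbb E|\xi_1|$, set
$$r_a=\frac{\Gamma-\mathrm{pen}(a)}{2m\mu_1},\qquad \mathcal C=\{s+\theta_a+v:\ s\in S,\ a\text{ a probability vector},\ \|v\|_\infty\le r_a\}.\tag{1}$$
A point with a smaller penalty receives a thicker neighborhood, so it can absorb more noise.

**Lemma 3** (Thickening replaces the penalty). *Let $Y=s_0+\theta+\xi$, with $s_0\in S$ and $\|\theta\|\le L$. Let $a^*$ be the posterior weights given $\Pi Y$, and put $T^*=(I-\Pi)Y+\Pi\theta_{a^*}$. Every triple $(\hat s,\hat a,\hat v)$ giving a nearest point of $\mathcal C$ to $Y$ satisfies*
$$\mathbb E\|\hat s+\theta_{\hat a}-T^*\|^2\le C\sqrt D\,\Gamma^4m^{-1/2}.$$

*Proof.* Write $t=s+\theta_a$ and $P(s,a)=\|Y-t\|^2+\mathrm{pen}(a)$. Since $a_i^*\propto\pi_ie^{-\|\Pi(Y-\theta_i)\|^2/2}$,
$$P(s,a)-\min P=\|(I-\Pi)(Y-t)\|^2+2\,\mathrm{KL}(a\|a^*).$$
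Thus $P$ is minimized at $t=T^*$, and Pinsker's inequality gives
$$\|t-T^*\|^2\le L^2\big(P(s,a)-\min P\big).\tag{2}$$

Minimizing the squared distance over $v$ leaves
$$\sum_j(|Y_j-t_j|-r_a)_+^2=P(s,a)-\Gamma-2r_a\big(\|Y-t\|_1-m\mu_1\big)+e,\qquad0\le e\le mr_a^2.$$
Here $r_a\le\Gamma/m$ and $\big|\|Y-t\|_1-m\mu_1\big|\le\sqrt m\,(Z+\|t-T^*\|)$, where
$$Z=m^{-1/2}\big|\|\xi\|_1-m\mu_1\big|+\|T^*-s_0-\theta\|,\qquad\mathbb EZ\le1+\sqrt D+2L.$$
Put $\Delta=\|\hat s+\theta_{\hat a}-T^*\|$. Comparing $(\hat s,\hat a)$ with the minimizer of $P$ and using (2), we get
$$\Delta^2\le L^2\big(2\Gamma m^{-1/2}(2Z+\Delta)+\Gamma^2/m\big).$$
Hence $\Delta^2\le8L^2\Gamma Zm^{-1/2}+6L^4\Gamma^2/m$. The claim follows because $L^2\le\Gamma$. ∎

### B.3 Localization of the Minimax Risk

**Rescaling** Fix a slice $k$, and put
$$h=\Big(\frac{\sigma^2}{B^2n}\Big)^{1/(2\beta+p)},\qquad N=h^{-p},\qquad w=\frac Nn=\frac{B^2h^{2\beta}}{\sigma^2}.$$
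Let $u_i=[Mx_i]_k/h$ and $g(u)=f_k(hu)/(Bh^\beta)$. Then $g\in\mathcal G:=\{g:[g]_\beta\le1\}$, and
$$[My_i]_k/\sigma=\sqrt w\,g(u_i)+\xi_i.$$
Let $\lambda$ be $N$ times the law of $u_i$, and let $\hat\lambda=w\sum_i\delta_{u_i}$. The loss on this slice is $(\sigma^2/n)\|\hat g-g\|^2_{L^2(\lambda)}$.

The support of $\lambda$ is covered by $CN$ unit balls. If a finite measure $\lambda'$ is carried by $N'$ unit balls, piecewise Taylor approximation and (G1) give
$$R(\mathcal G;\lambda')\le C\big(N'+\lambda'(\mathbb R^d)\big).\tag{3}$$

**Blocks** Let $K\le1/h$ be a large integer. Partition $\mathbb R^d$ into cubes $Q$ of side $K$, using a uniformly random shift $\omega$. Keep only the cubes meeting the support of $\lambda$, of which there are at most $CNK^{-p}$. We identify each with $[0,K]^d$ by translation and write $\lambda_Q$ for the restriction of $\lambda$.

Let $\Theta$ consist of the functions in $\mathcal G$ whose degree-$\ell$ Taylor polynomial at $0$ vanishes. For $g\in\mathcal G$, subtracting the Taylor polynomial at the corner of $Q$ gives an element $g_Q\in\Theta$. On $[0,K]^d$, elements of $\Theta$ satisfy $\|D^j\theta\|\le(\sqrt dK)^{\beta-j}$ for $j\le\ell$. Set
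$$\epsilon=K^{-p/4},\quad H=(\sqrt dK)^\beta+1,\quad\Lambda=K^{(\ell+2)d+1},\quad L=2H\sqrt\Lambda,\quad D=\tbinom{d+\ell}{\ell}.$$

The set $\Theta$ is convex and compact in $C([0,K]^d)$. By scaling, its covering number at radius $\eta K^\beta$ does not depend on $K$. Choose $\eta=\eta_K\to0$ so slowly that $\Theta$ is a union of $K$ convex pieces of uniform diameter at most $\eta K^\beta$. Define the local risk
$$b(\theta,\lambda')=R(\Theta(\theta);\lambda'),\qquad\Theta(\theta)=\Big\{\theta'\in\Theta:\sup_{[0,K]^d}|\theta'-\theta|\le\eta K^\beta\Big\}.$$
Every piece containing $\theta$ lies in $\Theta(\theta)$. Call $Q$ *light* if $\lambda(Q)\le2\Lambda$, and put
$$\Psi=\mathbb E_\omega\sup_{g\in\mathcal G}\sum_{Q\text{ light}}b(g_Q,\lambda_Q),\qquad\Psi^+=\mathbb E_\omega\sum_{Q\text{ light}}R(\Theta;\lambda_Q).$$
By (3), $\Psi\le\Psi^+\le CN$.

For $0<\delta<1/10$, let $Q_\delta$ be $Q$ with a margin of width $\delta K$ removed. Let $\chi_Q:\mathbb R^d\to[0,1]$ be supported in $Q_{2\delta}$ and equal to $1$ on $Q_{3\delta}$, all obtained by translating and dilating one smooth function.

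**Lemma 4** (Gluing). *For each $\delta$ there is $\eta_0\in(0,1)$, independent of $K$, with the following property. Let $g\in\mathcal G$. Suppose that on each $Q_\delta$ a function $v_Q$ satisfies $[g+v_Q]_\beta\le1+\eta_0$ and $|v_Q|\le\eta_0K^\beta$. Then $G=g+\sum_Q\chi_Qv_Q$ satisfies $[G]_\beta\le1+\delta$.*

*Proof.* Rescale to $K=1$. Since $[v_Q]_\beta\le3$, the interpolation inequality for Hölder norms gives $\|v_Q\|_{C^\ell(Q_\delta)}\le\eta'$, where $\eta'\to0$ as $\eta_0\to0$. By the Leibniz rule,
$$D^\ell G=D^\ell g+\sum_Q\chi_QD^\ell v_Q+E,$$
where the supremum norm and Lipschitz constant of $E$ are at most $C_\delta\eta'$.

Consider the increment of the first two terms between $u$ and $u'$. If $|u-u'|\ge\delta$, it is at most $|u-u'|^\alpha+2\eta'$. If neither point lies in the support of a cutoff, it is at most $|u-u'|^\alpha$. Otherwise both points lie in one $Q_\delta$. The increment is then a convex combination of the increments of $D^\ell g$ and $D^\ell(g+v_Q)$, plus $(\chi_Q(u)-\chi_Q(u'))D^\ell v_Q(u')$. Altogether $[G]_\beta\le1+\eta_0+C_\delta\eta'$. ∎

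Write $o_K(N)$ for $N$ times a quantity tending to zero as $K\to\infty$, uniformly in $n$ and $\nu$.

**Lemma 5** (Localization). *For every $\beta$, $R(\mathcal G;\lambda)=\Psi+o_K(N)$. If $\beta\notin\{2,3,\dots\}$, then also $R(\mathcal G;\lambda)=\Psi^++o_K(N)$.*

*Proof.* *Step 1): Upper bound.* On a light cube, apply Lemma 1 to the pieces of $\Theta$, with $S$ the polynomials of degree at most $\ell$. The estimator $(I-\Pi)Y+T$ has risk at most
$$(1+C\epsilon)\,b(g_Q,\lambda_Q)+CK^{p/2}\log K.$$
The additive terms sum to $o_K(N)$.

There are at most $N/\Lambda$ other cubes. Divide each into $\Lambda/K$ *coarse cells* of side $K^{-\ell-1}$. On such a cell $g_Q$ oscillates by $O(K^{-\min(\beta,1)})$. Projecting onto polynomials plus coarse step functions has total variance $O(N/K)$ and total squared bias $o_K(N)$.

*Step 2): Lower bound.* Fix $\delta$, $\omega$ and $g\in\mathcal G$. On each light cube, (G3) gives a finite prior on $\Theta(g_Q)$ with Bayes risk at least $b(g_Q,\lambda_Q)-1$. Draw $\theta_Q$ independently from these priors and set
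$$G=g+\sum_{Q\text{ light}}\chi_Q(\theta_Q-g_Q).\tag{4}$$
For large $K$, Lemma 4 gives $G/(1+\delta)\in\mathcal G$. On $Q$, the function $G$ is a known function plus $\chi_Q\theta_Q$.

From an observation $Y$ of $\theta_Q$ we can simulate one of $\chi_Q\theta_Q$, namely $\chi_QY+(1-\chi_Q^2)^{1/2}\xi'$. An estimate of $\chi_Q\theta_Q$ estimates $\theta_Q$ where $\chi_Q=1$. On the remaining strip, use (3), at a cost we call $e_Q$. By (G2), the Bayes risk of $G/(1+\delta)$ on the light cubes is at least
$$(1+\delta)^{-2}\sum_{Q\text{ light}}\big(b(g_Q,\lambda_Q)-1-e_Q\big).\tag{5}$$
A fixed unit ball meets the strips with probability at most $C(\delta+1/K)$. Therefore $\mathbb E_\omega\sum_Qe_Q\le C(\delta+1/K)N$. Maximize over $g$, average over $\omega$, and let $K\to\infty$ and then $\delta\to0$. This proves the first claim.

*Step 3): Decoupling the cubes when $\alpha<1$.* By Lemma 1 with $S=\{0\}$, each light cube has some $\theta_Q^0\in\Theta$ with
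$$R(\Theta;\lambda_Q)\le(1+C\epsilon)\,b(\theta_Q^0,\lambda_Q)+CK^{p/2}\log K.$$
It suffices to repeat Step 2 with $\theta_Q$ drawn from $\Theta(\theta_Q^0)$. These centers need not come from a single $g$, so we glue onto the background $g=0$ instead.

Let $\phi$ be a smooth kernel, supported in the unit ball, that reproduces polynomials of degree at most $\ell$. Write $\phi_s=s^{-d}\phi(\cdot/s)$ and
$$\mathcal A\theta=\frac1J\sum_{j=J+1}^{2J}\phi_{2^{-j}K}*\theta.$$
Then $|\theta-\mathcal A\theta|\le C2^{-\beta J}K^\beta$. For $F=D^\ell\theta$, we have $\|F-\phi_s*F\|\le Cs^\alpha$ and $\|D(\phi_s*F)\|\le Cs^{\alpha-1}$. The increment of $F-\phi_s*F$ over distance $t$ is thus at most
$$t^\alpha\min\{C(s/t)^\alpha,\ 1+C(t/s)^{1-\alpha}\}.$$
Summing two geometric series gives $[\theta-\mathcal A\theta]_\beta\le1+C/J$.

Now put
$$v_Q=\theta_Q-\mathcal A\theta_Q^0=(\theta_Q-\mathcal A\theta_Q)+\mathcal A(\theta_Q-\theta_Q^0).$$
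If $2^{-J}<\delta$, the last term has size at most $C\eta K^\beta$ and seminorm at most $C_J\eta$ on $Q_\delta$. Lemma 4 applies once $J$, and then $K$, is large. As $\chi_Qv_Q$ is a known function plus $\chi_Q\theta_Q$, bound (5) holds with $\theta_Q^0$ in place of $g_Q$.

*Step 4): Decoupling the cubes when $\beta=1$.* Choose $\theta_Q^0$ as in Step 3. Put $A=\eta_0K/2$ and
$$\tau(s)=\mathrm{dist}(s,2A\mathbb Z),\qquad\tau_1(s)=\tau'(s)\min\{1,\mathrm{dist}(s,A\mathbb Z)/(\delta A)\}.$$
With a known phase $t$, uniform on $[0,A]$, use
$$v_Q=\tau(\theta_Q^0+t)+\tau_1(\theta_Q^0+t)(\theta_Q-\theta_Q^0).$$
Since $|\tau'-\tau_1|+|\tau_1|=1$ away from $A\mathbb Z$, we have $|\nabla v_Q|\le1+\eta K/(\delta A)$ almost everywhere on $Q$. Also $|v_Q|\le A+\eta K$. So Lemma 4 applies with $g=0$ for large $K$.

The function $\chi_Qv_Q$ is a known function plus $\theta_Q$ times a known multiplier of modulus at most one. Apply the simulation of Step 2 with this multiplier, adding the set $\{|\tau_1(\theta_Q^0+t)|<1\}$ to the strip. A unit ball meets the added sets with probability at most $C(\delta+1/A)$, so the same conclusion follows. ∎

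### B.4 Learning with Tensor Neural Networks

Take $K=\lceil(\log n)^{2/p}\rceil$. Every fixed power of $K$ is then negligible against every positive power of $1/w$.

Divide the cubes into *fine cells* of side $K^{-j}$. Here $j>\ell$ is a fixed integer, so large that $HK^{-j}\le L^{-3}$ and each $\theta\in\Theta$ oscillates by at most $L^{-3}/2$ on a cell. Rounding corner values to multiples of $L^{-3}$ gives a step function $\bar\theta$ with $|\bar\theta-\theta|\le L^{-3}$. These step functions form a finite set $\bar\Theta$ with $\log|\bar\Theta|\le K^C$.

**Step 1: Comparison with the Sampled Design** Let $\mathcal E$ be the event that every fine cell $I$ satisfies
$$\big|\hat\lambda(I)^{1/2}-\lambda(I)^{1/2}\big|\le\sqrt w\log n.$$
Bernstein's inequality and a union bound give $\Pr(\mathcal E^c)\le n^{-2}$ for large $n$ and every $\omega$. On $\mathcal E$, light cubes have $\hat\lambda(Q)\le4\Lambda$, and cubes with $\hat\lambda(Q)\le\Lambda$ are light.

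**Lemma 6** (Change of design). *On a light cube, consider a prior on functions bounded by $H$ that oscillate by $O(L^{-3})$ on fine cells. On $\mathcal E$, its Bayes risk changes by $O(1)$ if $\lambda_Q$ is replaced by $\hat\lambda_Q$ in the observations, in the loss, or in both. In particular, $b(\theta,\hat\lambda_Q)=b(\theta,\lambda_Q)+O(1)$.*

*Proof.* Estimators may be clipped to $[-H,H]$, so losses are at most $4L^2$. Replacing each function by its corner values moves it by $O(L^{-2})$ in either norm. As in (G4), this changes each Bayes risk by $O(1)$.

For step functions with values $\theta_I$, the posterior mean is a step function, and the experiment is equivalent to observing $(\lambda(I)^{1/2}\theta_I+\xi_I)_I$. On $\mathcal E$, changing the weights alters both the loss and the observation law, in total variation, by at most $K^C\sqrt w\log n=o(L^{-2})$. The last claim follows from (G3). ∎

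**Lemma 7** (Lower bound). *With $\Psi_k$ denoting $\Psi$ for slice $k$,*
$$\frac n{\sigma^2}\mathcal R_n^*(\nu)\ge\sum_k\Psi_k-o(N).$$

*Proof.* Use the prior (4), after subtracting from $g$ its Taylor polynomial at the origin. This leaves every $g_Q$ unchanged and ensures $Bh^\beta g(\cdot/h)\in\mathcal H$. In the original coordinates, the perturbation has $i$-th derivatives of size at most $C_\delta(Kh)^{\beta-i}=o(1)$ for $i\le\ell$. Hence $Bh^\beta G(\cdot/h)/(1+\delta)\in\mathcal H$ for large $n$.

Take these priors independently over $k$. Given all inputs, the posterior factors over slices and cubes, so the Bayes risks add. On $\mathcal E$, Lemma 6 applied to $\chi_Q\theta_Q/(1+\delta)$ transfers (5) to regression, at a cost of $O_\delta(1)$ per cube. Conclude as in Step 2 of Lemma 5. ∎

**Step 2: Construction of the Class** By [18], ReLU networks of bounded width and depth $O(\log n)$ approximate any fixed monomial on $[0,1]^d$ within $1/n$. Apply such networks to $(hu+2)/4$, for all monomials of degree at most $\ell$, and clip them to $[0,1]$. Let $S$ be the span of these $D$ features. Since $1/(nh^\beta)=o(L^{-3})$, every rescaled target can be written on $Q$ as
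$$g=s_0+\theta',\qquad s_0\in S,\qquad|\theta'-g_Q|\le L^{-3}.\tag{6}$$

For a box $\prod_i[a_i,b_i]$, use the gate
$$\Big(1-n^4\sum_i\big[(a_i+n^{-4}-u^{(i)})_++(u^{(i)}-b_i+n^{-4})_+\big]\Big)_+.$$
It equals the indicator of the box outside a boundary layer of width $n^{-4}$. A feature $\phi$ is restricted to a box by $(\phi+\text{gate}-1)_+$.

The hidden layers compute three kinds of functions: the features restricted to each occupied cube, the gates of its fine cells, and tents $(1-\|u-u_i\|_1/r)_+$ at the inputs. By (ii), $r$ can be chosen so that the tents have disjoint supports. The width is $O(n)$ and the depth is $O(\log n)$.

It remains to specify the allowed output weights, separately for each occupied cube. If $Q$ contains $m$ inputs, identify a function $\phi$ with $(\sqrt w\,\phi(u_i))_{u_i\in Q}\in\mathbb R^m$.

- *Sparse cubes*, $\hat\lambda(Q)<K^{-2\beta}$. Allow $S$.
- *Heavy cubes*, $\hat\lambda(Q)>\Lambda$. Allow $S$ plus all coarse step functions bounded by $H$.
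- *Regular cubes*, all others. Allow the set (1), with the $\theta_i$ running over $\bar\Theta$ and with $v$ represented by the tents.

To choose the prior on a regular cube, apply Lemma 1 to the pieces of $\Theta$. Then apply Lemma 2, in $S^\perp$, to the resulting estimator and the vectors $\Pi\bar\theta$. This gives a prior with $\Gamma\le K^C$. The vectors $\theta'$, $g_Q$ and $\overline{g_Q}$ are within $2L^{-2}$ of each other. So (G4) shows that, given the inputs and for every target,
$$\mathbb E\|T^*-g\|^2_{L^2(\hat\lambda_Q)}\le(1+C\epsilon)\,b(g_Q,\hat\lambda_Q)+CK^{p/2}\log K.\tag{7}$$
The prior uses no labels. After enlarging $C$, we may take the first suitable prior with rational weights, which makes the choice measurable.

Stacking the $c$ slice classes defines $\mathcal F_n$. Its fitted values form the sum of a subspace and a compact set, so a minimizer exists.

For Remark 2, omit the tents and add $\mathrm{pen}(a)$ to the rescaled squared error on each regular cube. The fitted values there are then exactly $T^*$, and the rest of the proof is unchanged.

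**Step 3: Error at the Inputs** Over the random shift, a given point lies in a boundary layer with probability at most $n^{-3}$. The clipped loss in $L^2(\lambda)$ is at most $Cn$. We may therefore ignore $\mathcal E^c$, the event that some input lies in a layer, and test points in the layers.

The minimization then separates over slices and cubes. Write the minimizer as $\hat t+\hat v$, where $\hat v$ is the sum of the tents. Regular cubes have $m\ge K^{-2\beta}/w$, so
$$\sup|\hat v|\le K^C\sqrt w=o(1).\tag{8}$$

**Lemma 8** (Empirical error). *Conditionally on such inputs and on $\omega$,*
$$\mathbb E\|\hat t-g\|^2_{L^2(\hat\lambda)}\le\sum_{Q\text{ light}}b(g_Q,\lambda_Q)+o(N).$$

*Proof.* A sparse cube contributes at most $D+H^2\hat\lambda(Q)=O(1)$.

On a heavy cube, the fit is the projection onto a closed convex subset of a space of dimension at most $D+\Lambda/K$. Projections are nonexpansive, so the contribution is at most $2(D+\Lambda/K)+o(\hat\lambda(Q))$. There are at most $N/\Lambda$ such cubes, and they contribute $o(N)$ in total.

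On a regular cube, Lemma 3 gives $\mathbb E\|\hat t-T^*\|^2\le K^C\sqrt w$. Combine this with (7) and Lemma 6. The additive terms sum to $o(N)$, and the factor $1+C\epsilon$ costs $o(N)$ by (3). ∎

**Step 4: Error at a New Input** We use the relative deviation inequality of Vapnik and Chervonenkis [19]. For a class of sets $A$ of VC dimension $W\ge1$,
$$\Pr\Big[\sup_A\frac{P(A)-P_n(A)}{\sqrt{P(A)}}>t\Big]\le4(2n+1)^We^{-nt^2/4}.$$
If $U$ is the positive part of the supremum, then $P(A)\le(1+\epsilon)P_n(A)+U^2/\epsilon$. Suppose that functions $\psi$ take values in $[0,A_0]$ and that their superlevel sets have VC dimension at most $W$. Integrating over levels gives
$$\mathbb E\sup_\psi\Big(\int\psi\,d\lambda-(1+\epsilon)\int\psi\,d\hat\lambda\Big)_+\le\frac{CwA_0W\log n}{\epsilon}.\tag{9}$$

**Lemma 9** (Prediction error). *The clipped minimizer $\hat g$ satisfies $\mathbb E\|\hat g-g\|^2_{L^2(\lambda)}\le\Psi+o(N)$, uniformly over targets.*

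*Proof.* Fix $\omega$ and $g$. By (6), $\hat t-g=s+e$. Here $s$ belongs to $S$ on each cube, and $e$ is a fine step function minus the fixed function $\theta'$, with $|e|\le2H$. This includes unoccupied cubes, where $\hat t=0$. By (8),
$$|\hat g-g|\le\min\{|s+e|,2h^{-\beta}\}+o(1).$$
The square of this minimum is at most $\psi_1+(1+\epsilon)^2\psi_2$, where
$$\psi_1=(s+e)^2\,\mathbf 1\{|s|\le2H/\epsilon\},\qquad\psi_2=\min\{s^2,4h^{-2\beta}\}\,\mathbf 1\{|s|>2H/\epsilon\}.$$

Their superlevel sets are Boolean combinations of boundedly many positivity sets of functions from fixed linear spaces. For $\psi_1$, we may take $A_0\le K^C$ and $W\le NK^C$ in (9). For $\psi_2$, we may take $A_0\le C/w$ and $W\le CNK^{-p}$. The resulting bounds are $NwK^C\log n$ and $CNK^{-3p/4}\log n$, and both are $o(N)$.

Finally, $\psi_1+(1-\epsilon)^2\psi_2\le(s+e)^2$. Apply Lemma 8 and average over $\omega$. ∎

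### B.5 Final Proof of Theorem 1

Sum Lemma 9 over the slices, and compare with Lemmas 7 and 5. With $\lambda_k$ the rescaled law of slice $k$,
$$\frac n{\sigma^2}\mathcal R(\hat f_n,\nu)=\frac n{\sigma^2}\mathcal R_n^*(\nu)+o(N)=\sum_kR(\mathcal G;\lambda_k)+o(N).\tag{10}$$
All remainders are uniform in $\nu$. The sum is $O(N)$ by (3), and $\sigma^2N/n=B^{2-2\gamma}\sigma^{2\gamma}n^{-\gamma}$. ∎

## C Theoretical Analysis for the Exact Constant

Formula (10) reduces **Q2** to a question about white noise.

*How much risk does a unit of slice volume contribute?*

### C.1 The Flat Case

**Lemma 10** (Risk per unit volume). *One has $0<\kappa_{\beta,p}<\infty$. As $t\to\infty$, uniformly over convex $\Omega\subset\mathbb R^p$ of diameter at most $t$,*
$$R_p(\Omega)=\kappa_{\beta,p}|\Omega|+o(t^p).$$

*Proof.* Write $\kappa=\kappa_{\beta,p}$. Finiteness follows from (3). For positivity, place a fixed small smooth bump with an independent sign in each unit cube. All signed sums have seminorm at most one, so $R_p([0,t]^p)\ge c_0\lfloor t\rfloor^p$ for some $c_0>0$. For $t<1$, the constant functions alone give risk $1$.

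Given $\delta>0$, choose $t_0$ with $R_p([0,t_0]^p)\le(\kappa+\delta)t_0^p$, and tile $\mathbb R^p$ by cubes of this side. Only $O_{t_0}(t^{p-1})$ tiles meet $\partial\Omega$, and each costs $O_{t_0}(1)$ by (3). Subadditivity gives $R_p(\Omega)\le(\kappa+\delta)|\Omega|+o(t^p)$.

The same bound holds for $\Omega'\setminus\Omega$, where $\Omega'\supset\Omega$ is a cube of side $t$. The lower bound follows from
$$\kappa t^p\le R_p(\Omega')\le R_p(\Omega)+R_p(\Omega'\setminus\Omega).\qquad∎$$

The restrictions of $\mathcal G$ to an affine $p$-plane form exactly the unit seminorm ball of that plane, since one can extend by composing with the orthogonal projection. For $\Omega$ in such a plane and $q>0$, the dilation $g\mapsto s^\beta g(\cdot/s)$ with $s^{2\beta+p}=q$ therefore gives
$$R(\mathcal G;q\,\mathrm{vol}|_\Omega)=R_p\big(q^{1/(2\beta+p)}\Omega\big).\tag{11}$$

### C.2 Final Proof of Theorem 2

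Part 3 follows from (10), (11) and Lemma 10. For the other parts, fix a slice with density $q=q_k$. By (10) and Lemma 5, it suffices to prove that $\Psi^+/N$ tends to $\kappa_{\beta,p}\int q^{1-\gamma}$ when first $n\to\infty$, in the sense of upper and lower limits, and then $K\to\infty$.

**Step 1: Writing the sum as an integral.** Let $\upsilon$ be the volume measure of $\mathcal M_k/h$. For large $n$, every ball of a suitable fixed radius centered on this manifold has $\upsilon$-mass at least one. Since $\rho_n/h\to0$, a cube with $\upsilon(Q)<1$ carries $\lambda$ only within bounded distance of its boundary. By (3) and the random shift, these cubes contribute $O(N/K)$ to $\Psi^+$.

Let $Q(z)$ be the cube containing $z/h$. The contribution to $\Psi^+/N$ of the cubes with $\upsilon(Q)>0$ is
$$\int_{\mathcal M_k}\mathbb E_\omega\Big[\frac{R(\Theta;\lambda_{Q(z)})}{\upsilon(Q(z))}\,\mathbf 1\{Q(z)\text{ light}\}\Big]\,d\mathrm{vol}(z).\tag{12}$$
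The position $U$ of $z/h$ within its cube is uniform on $[0,K]^d$.

**Step 2: Passing to the tangent plane.** Let $\mu$ be the law of the unperturbed slice. By Lebesgue differentiation, for volume-almost every $z$, the measure $|\mu-q(z)\mathrm{vol}|$ gives mass $o(r^p)$ to the ball of radius $r$ about $z$. Displacements of size $o(h)$ do not affect weak limits after rescaling. Hence, for almost every $(z,U)$,
$$\lambda_{Q(z)}\Rightarrow q(z)\,\mathrm{vol}|_\Omega,\qquad\upsilon(Q(z))\to|\Omega|>0,\qquad\Omega=(U+T_z\mathcal M_k)\cap[0,K]^d.$$

For fixed $K$, the map $\lambda'\mapsto R(\Theta;\lambda')$ is weakly continuous. To see this, approximate the equicontinuous family $\Theta$ by step functions on small continuity sets of the limit measure, and argue as in Lemma 6.

**Step 3: Letting the blocks grow.** Put $\varphi_K(z)=\mathbb E_U[R(\mathcal G;q(z)\mathrm{vol}|_\Omega)/|\Omega|]$. By Fubini's theorem, $\mathbb E_U|\Omega|^{-1}$ equals $K^{-d}$ times the volume of the projection of the cube onto the normal space. It is therefore at most $CK^{-p}$. Together with (11), Lemma 10 and (3), this yields
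$$\varphi_K(z)\to\kappa_{\beta,p}\,q(z)^{1-\gamma},\qquad\varphi_K(z)\le C(1+q(z)).$$

On $\{\upsilon(Q(z))\ge1\}$, the integrand of (12) is at most $L^2$. The reverse Fatou lemma and $\Theta\subset\mathcal G$ give
$$\limsup_n\Psi^+/N\le\int\varphi_K\,d\mathrm{vol}+O(1/K).$$
Dominated convergence in $K$ proves the upper bound.

For the lower bound, fix $z$. When $K$ is large, $q(z)|\Omega|<\Lambda$ for every $U$, so the cube is eventually light. Lemma 1 with one piece also gives
$$R(\mathcal G;q(z)\mathrm{vol}|_\Omega)\le(1+C\epsilon)R(\Theta;q(z)\mathrm{vol}|_\Omega)+CK^{p/2}\log K.$$
The last term vanishes in the limit after multiplication by $\mathbb E_U|\Omega|^{-1}$. Fatou's lemma in (12), first in $n$ and then in $K$, proves the matching lower bound. ∎

## D Unknown Transforms and Discussion

**Corollary 1** (Learning the transform). *Suppose the hypotheses hold for an unknown orthogonal $M$. The conclusions of Theorems 1 and 2 remain true when the transform is selected on a hold-out sample.*

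*Proof.* Take a net of the orthogonal group with mesh $n^{-3/\min(\beta,1)}$ and $n^{O(1)}$ elements, and rotate it by an independent Haar matrix. For every net element, train the estimator on the first $n_1=n-\lceil n/\log n\rceil$ observations. Select the one with least squared error on the others.

Let $M'$ be the net element nearest to $M$. Its slices satisfy (i) with a larger $V$. They satisfy (ii) almost surely, because two independent inputs differ and a Haar row annihilates their difference with probability zero.

Replacing $M$ by $M'$ changes a target by $O(n^{-3})$ uniformly, and changes the sample law by $O(n^{-2})$ in total variation. Risks of bounded estimators, and hence minimax risks, change by $O(n^{-2})$. By Theorem 1, this candidate has risk at most $\mathcal R_{n_1}^*(\nu)+o(n^{-\gamma})$.

Undoing the rescaling shows that $R(\mathcal G;\lambda_k)=R((B\sqrt n/\sigma)\mathcal G;\nu_k)$, which is nondecreasing in $n$. Thus (10) gives $\mathcal R_{n_1}^*\le(n/n_1)\mathcal R_n^*+o(n^{-\gamma})$.

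For a fixed clipped $f$, put $X=\|y-f(x)\|^2-\|y-f_0(x)\|^2$. Integrating out the noise shows that, for small $t>0$,
$$\mathbb Ee^{-tX}\le\exp\{-t(1-Ct)\|f-f_0\|_{L^2(\nu)}^2\}.$$
Apply Jensen's inequality over the candidates, as in Lemma 1, with $t=1/\log n$. Selection then costs a factor $1+o(1)$ and an additive $O(\log^3n/n)=o(n^{-\gamma})$. ∎

**Discussion on the Scope of the Results** Four limitations remain.

1. The constant $\kappa_{\beta,p}$ is given by a variational formula, and we have no closed form for it.
2. For integers $\beta\ge2$, Theorem 1 holds in full, but equality in the formula for $C_*$ is proved only for uniform laws on flat discs.
3. The results are asymptotic for fixed $c$ and $d$. The leading constant is free of $d$, but the remainder is not, and we do not recover the nonasymptotic polynomial prefactor stated in [1].
4. The class $\mathcal F_n$ is a constrained family that depends on the unlabeled inputs and on $\beta,p,B,\sigma$. We claim neither an efficient training algorithm nor exact optimality of ERM over all networks of a given width and depth.
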